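# Laguerre Least Squares Is a Local Smoother: Inference for the Varying Coefficient Model without Convergence of the Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ordinary least squares Laguerre (or power) series estimator in the varying coefficient model with an i.i.d. design, bounded covariates and an effect modifier on the half-line. The usual conditions for convergence of the Gram matrix limit the truncation level $M$ to about $\sqrt n$ for a uniform design and $\log n$ for an exponential design. We show that this convergence is not needed at interior points.

Suppose that the weighted design density is nondegenerate and Dini continuous on one interval. Elsewhere we require only a second moment of the weight in the basis, which is automatic for Laguerre functions. Then, for all $M\le cn/\log^3n$, the estimator is localized inside that interval like a Dirichlet kernel, and its Lebesgue function is $O(\log M)$. This gives asymptotic normality and confidence intervals under stationary ergodic errors, including long-memory errors when $M$ is large enough. For Weibull-type designs with independent covariates and $M$ a power of $n$, we find the exact asymptotic variance. It exceeds the value given by the population Gram matrix by an unbounded factor. For these designs the suitably tuned estimator still attains the pointwise minimax rate on Laguerre–Sobolev balls of every regularity $\gamma>1/4$, provided the memory is not too strong.

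**AMS (2000) Subject Classification:** 62G08, 62G20, 62G15, 42C05

## 1. Introduction

Let the data follow the varying coefficient model of Hastie and Tibshirani (1993),

$$y_i=\sum_{l=1}^r\beta_l(t_i)x_{li}+\sigma\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here $r\ge1$ is fixed, the pairs $(t_i,\mathbf x_i)\in(0,\infty)\times\mathbb R^r$ are i.i.d., $\sigma>0$ is known, and $\{\varepsilon_i\}$ is stationary and independent of the design. The case $r=1$, $x_{1i}=1$ is nonparametric regression.

Benhaddou, Chokri and Pinschenat (2026) proposed to expand each $\beta_l$ in $M_l$ Laguerre functions and to fit by least squares. They state rates, asymptotic normality and confidence intervals with $M_l$ a power of $n$, and report good results for an exponential design. However, their theory assumes that the density of $t_i$ is bounded away from zero on $(0,\infty)$, which no density is. For long memory it also assumes that the smallest eigenvalue of the error covariance diverges, which stationarity rules out. So it remains open whether the method works for an actual design.

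The general theory of series estimators does not settle this. Put $M=\max_lM_l$. For polynomials and a design density bounded above and below on a compact interval, Newey (1997) requires $M^3/n\to0$. Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015) require $M^2\log M/n\to0$; see also Cohen, Davenport and Leviatan (2013). Comte and Genon-Catalot (2020) treat Laguerre bases by restricting the norm of the inverse population Gram matrix, which for an exponential design leaves $M=O(\log n)$. All these arguments compare the Gram matrix with its expectation. They reach $M$ of nearly order $n$ for local or bounded bases, such as splines (Huang (2003)), but not for polynomials under these designs.

In this paper we make no such global comparison. Our main result, Theorem 1, assumes a regular design near the point $t$ and bounded covariates, with one moment condition elsewhere. It says that the weights in $\widehat\beta_l(t)=\sum_ia_{li}(t)y_i$ satisfy

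$$\sum_{i:\,|t_i-t|>\eta}a_{li}^2(t)\le\frac{C}{n\eta},\qquad0<\eta\le1,$$

for all truncation levels up to $cn/\log^3n$. Away from $t$ the design may have gaps, atoms, heavy tails or collinear covariates.

From this inequality we derive a uniform error bound, asymptotic normality and confidence intervals, under conditions on the errors and the bias stated below. For Weibull-type designs we also compute the variance. The computation shows that the Gram matrix really does fail to converge, and that the estimator can nevertheless be pointwise rate optimal.

All results concern interior points and hold in probability or in distribution. We make no claim about the integrated risk over the whole half-line, or about cross-validation.

## 2. Estimation Algorithm

Let $L_k$ be the Laguerre polynomials, which are orthonormal for $e^{-t}dt$. We use the basis $wL_k$, where $w$ is a known positive function. The main examples are:

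- $w(t)=e^{-t/2}$, which gives the Laguerre functions;
- $w(t)=e^{-t/2}/\sqrt{h(t)}$, with $h$ the density of $t_i$, which is the basis of Benhaddou et al. (2026);
- $w=1$, which gives power series.

Let $V$ be the space of polynomial vectors $p=(p_1,\dots,p_r)^T$ with $\deg p_l<M_l$. The estimator is

$$\widehat{\boldsymbol\beta}=w\widehat p,\qquad \widehat p=\arg\min_{p\in V}\sum_{i=1}^n\big(y_i-w(t_i)\mathbf x_i^Tp(t_i)\big)^2. \tag{2}$$

Let $\Phi$ be the design matrix, with entries $x_{li}w(t_i)L_k(t_i)$. Let $\boldsymbol\phi_l(t)$ contain $w(t)L_k(t)$, $k<M_l$, in its $l$-th block and zeros elsewhere. When $\Phi^T\Phi$ is invertible, write

$$\widehat\beta_l(t)=\sum_{i=1}^na_{li}(t)y_i,\qquad \Lambda_l(t)=n\sum_{i=1}^na_{li}^2(t)=n\,\boldsymbol\phi_l(t)^T[\Phi^T\Phi]^{-1}\boldsymbol\phi_l(t). \tag{3}$$

The quantity $\Lambda_l(t)$ is observable. For uncorrelated errors, $\sigma^2\Lambda_l(t)/n$ is the conditional variance given the design. The conditional mean is $\bar\beta_l(t)=\sum_ia_{li}(t)\mathbf x_i^T\boldsymbol\beta(t_i)$.

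**Assumption A.1.** The errors are strictly stationary, ergodic and independent of the design, with mean zero and variance one. Their average satisfies $\bar\varepsilon=O_P(n^{-\alpha/2})$ for some $0<\alpha\le1$.

**Assumption A.2.** The vector $\mathbf x_1$ is bounded, and $\mathbb Ew^2(t_1)<\infty$.

**Assumption A.3.** On a compact interval $I\subset(0,\infty)$, the law of $t_1$ has a density $h$, and $h$ and $w$ are bounded above and away from zero. The matrix

$$D(t)=w^2(t)h(t)\,\mathbb E[\mathbf x_1\mathbf x_1^T\mid t_1=t]$$

is positive definite on $I$, and its modulus of continuity there satisfies $\int_0^1\omega(u)u^{-1}du<\infty$.

Throughout, $J$ is a compact interval in the interior of $I$. Some results also use the following assumptions.

**Assumption A.4.** The variable $t_1$ has a density $h$ on $(0,\infty)$, and $w^2(t)h(t)\le Ce^{-t}$.

**Assumption A.5.** The vector $\mathbf x_1$ is independent of $t_1$, and $\mathbf W=\mathbb E[\mathbf x_1\mathbf x_1^T]$ is nonsingular. The density $h$ and the weight $w$ are positive and continuous on $(0,\infty)$. For some $\lambda,b,d>0$, one has $-\log h(t)\sim\lambda t^b$ as $t\to\infty$, and $w(t)\ge\exp(-t^d)$ for large $t$.

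The Laguerre–Sobolev ball is

$$\mathbf B^\gamma(A)=\Big\{\beta=\sum_{k\ge0}\theta_kwL_k:\ \sum_{k\ge0}(k\vee1)^{2\gamma}\theta_k^2\le A\Big\}.$$

For $\gamma>1/4$ the series converges at every $t>0$, by (28) below.

**Remark 1.** In A.1, short memory corresponds to $\alpha=1$, and covariances of order $j^{-\alpha}$ correspond to $\alpha<1$. Assumption A.4 holds for the first basis above whenever $h$ is bounded, and for the second basis for every positive $h$. Assumption A.5 covers exponential, gamma, Weibull and half-normal designs.

## 3. Localization of the Estimator of a Single Functional Coefficient

**Theorem 1.** *Let Assumptions A.2 and A.3 hold. There are constants $c_*,C>0$ such that, with probability tending to one, the following holds simultaneously for all $1\le M_1,\dots,M_r\le c_*n/\log^3n$, all $l$ and all $t\in J$. The matrix $\Phi^T\Phi$ is invertible, and*

$$\sum_{i:\,|t_i-t|>\eta}a_{li}^2(t)\le\frac{C}{n\eta}\qquad\text{for all }0<\eta\le1, \tag{4}$$

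$$\Lambda_l(t)\le CM,\qquad \max_ia_{li}^2(t)\le C\Big(\frac{M\Lambda_l(t)}{n^2}+\frac1n\Big), \tag{5}$$

$$\sum_{i=1}^n|a_{li}(t)|\le C\log\big(2+\Lambda_l(t)\big). \tag{6}$$

The orders in (4) and (6) are those of the Dirichlet kernel for an equispaced periodic design. The sums run over the whole sample, including the extreme observations.

**Remark 2.** For a fixed scalar measure, concentration of the squared Christoffel–Darboux kernel at a point is known as Nevai's condition. Breuer, Last and Simon (2010) show that it can fail. Eichinger, Lukić and Simanek (2021) obtain the microscopic sine kernel limit from a purely local hypothesis. Classical pointwise results under a local Dini condition also assume Szegő's global condition; see the account in Bessonov and Nicolau (2026). Rakhmanov (2007) bounds polynomials of degree proportional to $n$ on equispaced nodes. Theorem 1 concerns a random, discrete, matrix-valued measure, allows unequal degrees, and controls all scales at once.

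## 4. Estimator of the Vector of Functional Coefficients, and Uniform Error

**Theorem 2.** *Let Assumptions A.1–A.3 hold, let $\varepsilon_1$ have moments of all orders, and let $n^a\le M\le n^{1-a}$ for some $a>0$. With probability tending to one, for every $\boldsymbol\beta$ and every $p\in V$, the function $\boldsymbol\rho=\boldsymbol\beta-wp$ satisfies*

$$\sup_J|\widehat{\boldsymbol\beta}-\boldsymbol\beta|\le C\log n\,\sup_I|\boldsymbol\rho|+C\Big(\frac1n\sum_{i=1}^n|\boldsymbol\rho(t_i)|^2\Big)^{1/2}+R_n. \tag{7}$$

*The remainder $R_n$ does not depend on $\boldsymbol\beta$, and $R_n=O_P\big(\sqrt{M\log n/n}+n^{-\alpha/2}\log n\big)$.*

Thus lack of fit outside $I$ enters only through its root mean square, with no factor growing in $M$.

**Remark 3.** In the setting of Theorem 2, let $w=1$ or $w=e^{-t/2}$, and suppose that $P(\max_it_i\le T)\to1$ with $T$ a power of $\log n$. Let the $\beta_l$ be bounded and Hölder of order $s>0$ on the half-line, and take $M_l\asymp n^{1/(2s+1)}$.

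Jackson's theorem gives a $p$ with $\sup_{[0,T]}|\boldsymbol\rho|\le C(T/M)^s$. For $w=e^{-t/2}$, use half the degree for the Jackson polynomial and multiply it by a Taylor polynomial of $e^{t/2}$. The bound (7) is then $n^{-s/(2s+1)}+n^{-\alpha/2}$ up to logarithms. Under short memory this is the optimal uniform rate of Stone (1982), up to logarithms, for every $s>0$.

## 5. Exact Variance and Minimax Rates for Weibull-Type Designs

Let $\mathbf W_k$ be the principal submatrix of $\mathbf W$ indexed by $\{j:M_j>k\}$, and put

$$\Omega_l=\sum_{k<M_l}(\mathbf W_k^{-1})_{ll}.$$

For equal truncation levels, $\Omega_l=M(\mathbf W^{-1})_{ll}$.

**Theorem 3.** *Let Assumptions A.2, A.3 and A.5 hold. Suppose that $\min_jM_j\asymp M$ and $\log M/\log n\to\kappa\in(0,1)$. Then, for each $t\in J$,*

$$\Lambda_l(t)=\frac{\Omega_l}{\pi h(t)\sqrt{t\,T_n}}\,(1+o_P(1)),\qquad T_n=\Big(\frac{(1-\kappa)\log n}{\lambda}\Big)^{1/b}. \tag{8}$$

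**Remark 4.** To first order, $T_n$ is the $M$-th largest design point. The polynomials can vanish at the observations beyond it at little cost in degree, so they behave as if the design ended there. This saturation mechanism is known for discrete orthogonal polynomials with deterministic nodes; see Rakhmanov (1996) and Kuijlaars and Van Assche (1999). Here it makes the variance of order $M/(n\sqrt{T_n})$, whereas the population Gram matrix of the orthonormal Laguerre basis gives $\sqrt M/n$.

**Theorem 4.** *Let Assumptions A.1–A.5 hold. Fix $t\in J$ and $\gamma>1/4$, and put $\varrho_n=n^{-(4\gamma-1)/(8\gamma)}$.*

*(i) Suppose that $\alpha>1-1/(4\gamma)$ and $M_1=\dots=M_r\asymp n^{1/(4\gamma)}(\log n)^{1/(2b)}$. Then $\widehat\beta_l(t)-\beta_l(t)=O_P(\varrho_n)$, uniformly over $\beta_1,\dots,\beta_r\in\mathbf B^\gamma(A)$.*

*(ii) Suppose that the errors are Gaussian with spectral density bounded away from zero. Then, for some $c>0$,*

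$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\beta_1,\dots,\beta_r\in\mathbf B^\gamma(A)}P\big(|\tilde\beta-\beta_l(t)|\ge c\varrho_n\big)>0,$$

*where the infimum is over all estimators.*

The larger variance does no harm because the bias is correspondingly smaller. On the range of the data, $M$ Laguerre functions approximate as well as about $M^2/T_n$ of them do on the whole half-line.

## 6. Asymptotic Normality of the Estimator for $\beta_l(t)$

**Theorem 5.** *Let Assumptions A.1–A.3 hold, let $t\in J$, and let $M\le c_*n/\log^3n$. Suppose that*

$$\frac{\Lambda_l(t)}{n^{1-\alpha}\log^2(2+\Lambda_l(t))}\xrightarrow{P}\infty. \tag{9}$$

*Then*

$$\frac{\sqrt n\,\big(\widehat\beta_l(t)-\bar\beta_l(t)\big)}{\sigma\sqrt{\Lambda_l(t)}}\xrightarrow{d}\mathcal N(0,1). \tag{10}$$

*Under A.4, condition (9) holds whenever $\sqrt{M_l}/\{n^{1-\alpha}\log^2(2+M_l)\}\to\infty$. For $\alpha=1$ this just says $M_l\to\infty$.*

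**Remark 5.** The normalization in (10) does not involve the dependence of the errors. Condition (9) cannot be weakened in general, apart from the logarithm. Indeed, if $w=1$ and $x_{li}=1$, then $\sum_ia_{li}(t)=1$. By (23) the error then contains $\sigma\bar\varepsilon$, which dominates when $\bar\varepsilon$ has exact order $n^{-\alpha/2}$ and $\Lambda_l(t)=o_P(n^{1-\alpha})$. Csörgő and Mielniczuk (1999) found this dichotomy for kernel estimators.

## 7. Confidence Intervals and Hypothesis Tests for $\beta_l(t)$

Let $z$ be the $(1-q/2)$-quantile of the standard normal law, and consider the interval

$$\widehat\beta_l(t)\pm z\,\sigma\sqrt{\Lambda_l(t)/n}. \tag{11}$$

**Theorem 6.** *Fix $t\in J$.*

*(i) Let A.1–A.4 and (9) hold. Suppose that $M\le c_*n/\log^3n$ and that $nM_j^{-2\gamma_j}\to0$ for every $j$, where $\gamma_j>1/2$. Then the coverage of (11) tends to $1-q$, uniformly over $\beta_j\in\mathbf B^{\gamma_j}(A)$, $j\le r$.*

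*(ii) In the setting of Theorem 4(i), the length of (11) is of the optimal order $\varrho_n$. Its coverage tends to $1-q$ for each fixed $\boldsymbol\beta$ in the ball.*

*(iii) In the setting of Theorem 3, let $w=e^{-t/2}/\sqrt h$, let the $M_j$ be equal, and let A.1 hold with $\alpha=1$. If $\Phi^T\Phi$ is replaced by its expectation in the definition of $\Lambda_l(t)$, then the coverage of (11) tends to zero for every $\boldsymbol\beta$.*

In cases (i) and (ii), rejecting $H_0:\beta_l(t)=\beta_0$ when $\beta_0$ lies outside (11) is therefore a test of asymptotic level $q$. The interval in (iii) is the one given for independent errors in Section 7 of Benhaddou et al. (2026).

## 8. Proofs

The constants $c$ and $C$ may change from line to line. For a finitely supported measure $\nu$ with positive semidefinite $r\times r$ values, write $\langle f,g\rangle=\int f^Td\nu\,g$.

Given a matrix function $D$ on an interval $I$, put $d\Delta=d\nu-D\,dt$. We call $\nu$ **$(m,\tau)$-close to $D$** if $|\Delta_{jl}(E)|\le\tau/m$ for all $j,l$ and all intervals $E\subset I$ of length at most $1/m$. By subdivision, this implies $(m',2\tau)$-closeness for every $m'\le m$.

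### 8.1 Sampling inequalities

**Lemma 1.** *Let $\xi_i=\xi(t_i,\mathbf x_i)$ be positive semidefinite, with $\operatorname{tr}\xi_i\le B$ when $t_i\in I$, where $B\ge1$. Suppose that $\mathbb E[\xi_1\mathbf 1\{t_1\in E\}]=\int_ED$ for $E\subset I$, and that $\operatorname{tr}D\le c_1$. If $Bm\log n\le n$, then with probability at least $1-C/n$ the measure $\nu=n^{-1}\sum_i\xi_i\delta_{t_i}$ is $(m,C\sqrt{Bm\log n/n})$-close to $D$. Here $C$ depends only on $r$, $c_1$ and $|I|$.*

**Proof.** Split $I$ into $O(n)$ cells of length at most $1/n$. Let $E$ be a union of consecutive cells with $|E|\le1/m$. The entries of $\xi_1\mathbf 1\{t_1\in E\}$ are bounded by $B$ and have second moment at most $c_1B/m$. Bernstein's inequality and a union bound give $|\Delta_{jl}(E)|\le C\sqrt{B\log n/(nm)}$ for all $O(n^2)$ such sets.

In the same way, every cell has $\operatorname{tr}\nu\le CB\log n/n\le C\sqrt{B\log n/(nm)}$. Any interval of length at most $1/m$ consists of such a union and parts of at most two cells. ∎

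Let $E\subset E'\subset I$ be intervals such that $|E|\ge\ell$ and $E'$ contains the closed $\ell$-neighborhood of $E$. For polynomials $q$ of degree at most $N$, where $N\ge1$, we use the classical interior inequalities

$$\int_E|q'|\le CN\int_{E'}|q|,\qquad \sup_Eq^2\le CN\int_{E'}q^2, \tag{12}$$

with $C=C(\ell,|I|)$. The first is Bernstein's inequality in $L^1$ (Ditzian and Totik (1987), Chapter 8). The second holds because the orthonormal Legendre polynomials are uniformly bounded on interior intervals (Szegő (1975), Theorem 7.3.3).

**Lemma 2.** *Let the eigenvalues of $D$ lie in $[c_0,c_1]$, with $c_0>0$, and let $\nu$ be $(m,\tau)$-close to $D$. There are $C,m_0,\tau_0>0$, depending only on $\ell,|I|,r,c_0,c_1$, with the following property. If $m\ge m_0$ and $\tau\le\tau_0$, then all polynomial vectors $f,g$ of degree at most $2m$ satisfy*

$$\text{(a)}\ \ \Big|\int_Ef^Td\Delta\,g\Big|\le C\tau\int_{E'}|f||g|,\qquad\text{(b)}\ \ \int_E|f|^2+\frac1m\sup_E|f|^2\le C\int_{E'}f^Td\nu\,f.$$

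**Proof.** Split $E$ into cells of length between $1/(2m)$ and $1/m$. On a cell $Q$ with right endpoint $v$,

$$\int_Qq\,d\Delta_{jl}=q(v)\Delta_{jl}(Q)-\int_Qq'(s)\,\Delta_{jl}(Q\cap(-\infty,s])\,ds.$$

Also $|q(v)|\le2m\int_Q|q|+\int_Q|q'|$. Summing over the cells gives

$$\Big|\int_Eq\,d\Delta_{jl}\Big|\le2\tau\int_E\big(|q|+|q'|/m\big). \tag{13}$$

Taking $q=f_jg_l$ and using (12) proves (a).

For (b), let $j\ge1$ and $q=(1-y^2)^{j/2}p(y)$ with $\deg p\le N-j$. Then $q$ is a combination of the associated Legendre functions $P_k^j$, $j\le k\le N$. Their differential equation and orthogonality give

$$\int_{-1}^1(1-y^2)q'^2+j^2\int_{-1}^1\frac{q^2}{1-y^2}\le N(N+1)\int_{-1}^1q^2.$$

Apply this to $q$ with $(j,N)=(2m,4m)$, and then to $\sqrt{1-y^2}\,q'$ with $(j,N)=(2m-1,4m)$. It follows that $\int q'^2\le Cm^2\int q^2$ whenever $q=(1-y^2)^mp$ and $\deg p\le2m$.

For $s$ within $2\ell/3$ of $E$, put $u_s(t)=(1-9(t-s)^2/\ell^2)_+^m$. Apply (13) on the support of $u_s$ to $u_s^2f_jf_l$, and use the bound just proved. For small $\tau_0$ this gives

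$$\frac{c_0}2\int u_s^2|f|^2\le\int u_s^2\,f^Td\nu\,f.$$

Now integrate over these $s$. The function $t\mapsto\int u_s^2(t)\,ds$ vanishes outside $E'$, and it equals its maximum throughout the $\ell/3$-neighborhood $E''$ of $E$. Hence $\int_{E''}|f|^2\le(2/c_0)\int_{E'}f^Td\nu f$. The second inequality in (12) completes the proof. ∎

### 8.2 A positive operator that preserves degrees

To measure the part of a kernel that lies far from the origin, one would like to multiply it by a cutoff function. That would leave the space $V$. The following operator acts like a cutoff and maps $V$ into itself.

Let $Hf(t)=\pi^{-1}\,\mathrm{p.v.}\!\int f(z)(t-z)^{-1}dz$ be the Hilbert transform, an antisymmetric isometry of $L^2(\mathbb R)$. For $\eta>0$ put

$$\psi_\eta(z)=\frac2{\pi\eta}\sqrt{(1-z^2/\eta^2)_+},\qquad \varphi_\eta(z)=\pi z\psi_\eta(z),\qquad g_\eta(t)=\min(1,|t|/\eta),$$

$$\chi_\eta(t)=1+H\varphi_\eta(t)=t\ \mathrm{p.v.}\!\int\frac{\psi_\eta(z)}{t-z}\,dz.$$

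The Stieltjes transform of the semicircle law gives $\chi_\eta(t)=2t^2/\eta^2$ for $|t|\le\eta$, and $\chi_\eta(t)=2|t|/(|t|+\sqrt{t^2-\eta^2})$ otherwise. Hence $g_\eta^2\le\chi_\eta\le2g_\eta^2$ and $|\varphi_\eta|\le2g_\eta$. Define

$$S_\eta f=\chi_\eta f-H(\varphi_\eta f).$$

Then $\|S_\eta f\|_2\le4\|g_\eta f\|_2$. For a polynomial $f$,

$$S_\eta f(t)=\int\psi_\eta(z)\,\frac{tf(t)-zf(z)}{t-z}\,dz. \tag{14}$$

Acting componentwise, $S_\eta$ therefore maps $V$ into $V$, and $S_\eta f(0)=\int\psi_\eta f$. Invariance under difference quotients is a familiar tool in de Branges' theory. The first step of the next proof is a form of Cotlar's identity.

**Lemma 3.** *For real $f\in L^2(\mathbb R)$ and an absolute constant $c>0$,*

$$\int fS_\eta f=\frac12\int\chi_\eta\big(f^2+(Hf)^2\big)\ge c\int g_\eta^2f^2+\frac c\eta\Big(\int_{-\eta}^\eta f\Big)^2.$$

**Proof.** By scaling, take $\eta=1$ and drop the subscript. The function $(f+iHf)^2$ is in the Hardy space $H^1$ of the upper half-plane, and $\varphi+iH\varphi$ is in $H^\infty$. Their product therefore has integral zero. Taking imaginary parts and using $\|Hf\|_2=\|f\|_2$, we get

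$$2\int\varphi fHf=\int H\varphi\,\big((Hf)^2-f^2\big)=\int\chi\big((Hf)^2-f^2\big).$$

Since $\int fSf=\int\chi f^2+\int\varphi fHf$, the identity follows.

It remains to bound $\int_{-1}^1f$. For $2\le t\le3$,

$$\int_{-1}^1f=\pi t\,Hf(t)-\pi t\,H(f\mathbf 1_{|z|>1})(t)-\int_{-1}^1\frac{zf(z)}{t-z}\,dz.$$

Taking norms in $L^2[2,3]$ bounds the left side by $C(\|gHf\|_2+\|gf\|_2)$. ∎

### 8.3 The deterministic localization inequality

**Lemma 4.** *Let $D$ be as in A.3. Let $\nu$ be $(m,\tau)$-close to $D$ on $I$, with $\operatorname{tr}\nu(\mathbb R)\le c_2$. There are $C,m_1,\tau_1>0$, depending only on $D,I,J,c_2$, such that the following holds when $m\ge M\vee m_1$ and $\tau\log m\le\tau_1$.*

*The form $\langle\cdot,\cdot\rangle$ is positive definite on $V$. For $t_0\in J$, let $K\in V$ be defined by $\langle K,p\rangle=p_l(t_0)$ for all $p\in V$. Then*

$$\langle K,K\rangle\le Cm,\qquad\int_{|t-t_0|>\eta}K^Td\nu\,K\le\frac C\eta\quad(0<\eta\le1).$$

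**Proof.** Lemma 2(b) gives positive definiteness. It also gives $\langle K,K\rangle=K_l(t_0)\le C\sqrt{m\langle K,K\rangle}$, which is the first bound.

Translate so that $t_0=0$. We shall choose $\delta\le\min\{1/2,\operatorname{dist}(J,I^c)/4\}$ first, then $\eta_0\le\delta/4$, and finally $m_1$ and $\tau_1$. In Steps 1–3, the constants $c$ and $C$ do not depend on these choices, while $c_\delta$ and $C_\delta$ may depend on $\delta$. Put

$$f=K\mathbf 1_{[-\delta,\delta]},\qquad F=\int_{|t|>\delta}K^Td\nu\,K,$$

$$G(\eta)=\eta\int g_\eta^2|f|^2+\Big|\int_{-\eta}^\eta K\Big|^2+\eta F,\qquad X=\sup_{0<\eta\le\eta_0}G(\eta).$$

The number $X$ is finite because $K$ is a polynomial. The main task is to show that $X\le C$.

*Step 1: bounds on $K$ in terms of $X$.* For $\rho\le\eta_0$, the definition of $X$ gives

$$\int_{|t|\le\rho}t^2|K|^2\le\rho X,\qquad\int_{|t|\le\rho}|tK|\le\rho\sqrt{2X},\qquad\int_{\rho<|t|\le\delta}|K|^2\le\frac X\rho. \tag{15}$$

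Let $Y=\int_{\delta<|t|\le2\delta}|K|^2$. Apply Lemma 2(b) with $E=\pm[\delta,2\delta]$, and then Lemma 2(a) with $E=\pm[\delta/2,\delta]$. This gives

$$Y\le C_\delta\Big(F+\int_{\delta/2\le|t|\le\delta}K^Td\nu K\Big)\le C_\delta\Big(F+\int_{\delta/4\le|t|\le\delta}|K|^2+\tau Y\Big).$$

For small $\tau_1$ the last term can be absorbed, so that

$$Y\le C_\delta X/\eta\qquad(0<\eta\le\eta_0). \tag{16}$$

Put $\rho_0=c_\delta\eta_0/m$, with $c_\delta\le1$ small. By (12), $\int_{|t|\le\rho_0}|K|^2\le\frac12\int|f|^2$. Together with (15), this gives

$$\int|f|^2\le2X/\rho_0. \tag{17}$$

*Step 2: bounds on $S_\eta K$.* Fix $\eta\le\eta_0$. We claim that

$$\int_{|t|\le\rho}|S_\eta K|^2\le C\rho X/\eta^2\qquad(0<\rho\le\eta/2). \tag{18}$$

By (15), the terms $\chi_\eta K$ and $H(\varphi_\eta K\mathbf 1_{|z|\le2\rho})$ each satisfy this bound. The remaining term of $S_\eta K$ is

$$\int_{2\rho<|z|\le\eta}\psi_\eta(z)\frac z{z-t}K(z)\,dz.$$

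For $|t|\le\rho$ and $z$ in this range,

$$\Big|\psi_\eta(z)\frac z{z-t}-\psi_\eta(0)\Big|\le\frac{|z|}{\eta^2}+\frac{2\rho}{\eta|z|}.$$

The definition of $X$ gives $|\int_{2\rho<|z|\le\eta}K|\le2\sqrt X$. By (15) and the Cauchy–Schwarz inequality, $\int_{2\rho<|z|\le\eta}|K|/|z|\le\sqrt X/\rho$. With the middle bound in (15), the remaining term is thus at most $C\sqrt X/\eta$ in norm. This proves (18).

It follows that $\int_Q|K||S_\eta K|\le CX/\eta$ for each of the following sets $Q$:

- the shell $\{\rho/2<|t|\le\rho\}$ with $\rho\le\eta/2$, by (15) and (18);
- the interval $\{|t|\le\rho\}$ with $\rho\le\min(\rho_0,\eta/2)$, by (17) and (18);
- the set $\{\eta/2<|t|\le\delta\}$, by (15), since $S_\eta K=S_\eta f$ there and $\|S_\eta f\|_2\le4\sqrt{X/\eta}$.

For $|t|>\delta$, (15) gives

$$|H(\varphi_\eta K)(t)|\le C_\delta\sqrt X. \tag{19}$$

By (16) and (19), the integral of $|K||S_\eta K|$ over $\{\delta<|t|\le2\delta\}$ is at most $C_\delta X/\eta$.

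Now sum over dyadic shells. For the first bound below we use all the shells. For the second we stop at radius $\rho_0$, which takes at most $C_\delta\log m$ shells. We obtain

$$\int_{|t|\le\delta}\omega(|t|)|K||S_\eta K|\le\frac{CX}\eta\int_0^{2\delta}\frac{\omega(u)}u\,du,\qquad\int_{|t|\le2\delta}|K||S_\eta K|\le\frac{C_\delta X\log m}\eta. \tag{20}$$

*Step 3: closing the estimate.* Since $S_\eta K\in V$, the reproducing property applies to it. Using $|\psi_\eta(z)-\psi_\eta(0)|\le|z|/\eta^2$ on $[-\eta,\eta]$ and (15), we get

$$\langle K,S_\eta K\rangle=\int\psi_\eta K_l\le C\sqrt X/\eta. \tag{21}$$

The left side of (21) equals

$$\int f^TD(0)S_\eta f\,dt+\int_{|t|>\delta}K^Td\nu\,S_\eta K+\int_{|t|\le\delta}K^T\big(D(t)-D(0)\big)S_\eta K\,dt+\int_{|t|\le\delta}K^Td\Delta\,S_\eta K.$$

Bound the first term from below by Lemma 3, applied to the components of $D(0)^{1/2}f$. In the second term $\chi_\eta\ge1$, so by (19) it is at least $F-C_\delta\sqrt{FX}\ge F/2-C_\delta X$. The last two terms are controlled by (20) and Lemma 2(a). Multiplying by $\eta$, we find

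$$cG(\eta)\le C\sqrt X+X\Big[C\int_0^{2\delta}\frac{\omega(u)}u\,du+C_\delta\eta_0+C_\delta\tau\log m\Big].$$

Choose $\delta$, then $\eta_0$, then $\tau_1$, so that the bracket is at most $c/2$. Taking the supremum over $\eta\le\eta_0$ gives $X\le C\sqrt X$, and hence $X\le C$.

*Step 4: return to the measure $\nu$.* From now on, constants may depend on $\delta$ and $\eta_0$. We have shown that $F\le C$, and that $\int_{|t|\le2\delta}g_\rho^2|K|^2\le C/\rho$ for $\rho\le\eta_0$.

For $1/m\le\rho\le\eta_0$, choose an odd integer $j\in[\delta/(2\rho),2\delta/\rho]$, and put $U(t)=\sin\big(j\arcsin(t/(2\delta))\big)$. This is a polynomial of degree $j\le m$. It satisfies $|U|\le g_\rho$ on $[-2\delta,2\delta]$, and $|U|\ge1/(4\pi)$ for $\rho/2\le|t|\le\rho$. Lemma 2(a), applied to $UK$, gives

$$\int_{\rho/2<|t|\le\rho}K^Td\nu K\le C\int_{|t|\le\delta}U^2K^Td\nu K\le C\int_{|t|\le2\delta}g_\rho^2|K|^2\le\frac C\rho.$$

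The same argument with $U(t)=t$ bounds the integral over $\{\eta_0<|t|\le\delta\}$ by $C$. Summing over $\rho=2^{-i}\eta_0>\eta$ proves the lemma for $\eta\ge1/m$. For $\eta<1/m$, use $\langle K,K\rangle\le Cm$. ∎

### 8.4 Proof of Theorem 1

Take

$$\nu=\frac1n\sum_{i=1}^nw^2(t_i)\mathbf x_i\mathbf x_i^T\delta_{t_i},\qquad\bar m=\lfloor c_*n/\log^3n\rfloor.$$

By the law of large numbers and Lemma 1, the following hold with probability tending to one:

- $\operatorname{tr}\nu(\mathbb R)\le c_2$ for a suitable constant $c_2$;
- $\nu$ is $(m,C\sqrt{c_*}/\log n)$-close to $D$ for every $m\le\bar m$;
- $\#\{i:|t_i-t|\le\rho\}\le Cn(\rho+1/\bar m)$ for all $t\in J$ and $\rho>0$.

The last statement uses Lemma 1 with $\xi=1$, and it is trivial for windows not contained in $I$. For small $c_*$, Lemma 4 applies on this event with $m=M\vee m_1$, for all truncation levels at once.

The normal equations of (2) read $\langle\widehat p,g\rangle=n^{-1}\sum_iy_iw(t_i)\mathbf x_i^Tg(t_i)$ for $g\in V$. Taking $g=K$, the kernel at $t$, gives

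$$a_{li}(t)=\frac{w(t)w(t_i)}n\mathbf x_i^TK(t_i),\qquad\Lambda_l(t)=w^2(t)\langle K,K\rangle=w^2(t)\sup_{0\ne p\in V}\frac{p_l^2(t)}{\langle p,p\rangle}. \tag{22}$$

Thus $\sum_{t_i\in E}a_{li}^2(t)=n^{-1}w^2(t)\int_EK^Td\nu K$ for every set $E$. Lemma 4 now gives (4) and $\Lambda_l(t)\le CM$.

For $t_i$ in a small fixed neighborhood of $J$, Lemma 2(b) gives $|K(t_i)|^2\le CM\langle K,K\rangle$. For all other $i$, (4) gives $a_{li}^2(t)\le C/n$. This proves (5).

For (6), put $\eta_1=\min(1,1/\Lambda_l(t))$, so that $\eta_1\ge c/\bar m$. Split the sample into the window $|t_i-t|\le\eta_1$, the dyadic shells between radii $\eta_1$ and $1$, and the rest. By the Cauchy–Schwarz inequality, the counting bound, (3) and (4), each part contributes at most $C$ to $\sum_i|a_{li}(t)|$. There are at most $C\log(2+\Lambda_l(t))$ parts. ∎

### 8.5 Proofs of Theorems 2 and 5

Write $a_i=a_{li}(t)$ and $\Lambda=\Lambda_l(t)$, and let $\bar a$ be the average of the $a_i$. Relabel the design by an independent uniform permutation $\Pi$. This leaves the joint law of design and errors unchanged. It permutes the $a_i$, and it leaves $\Lambda$ and $\bar\beta_l(t)$ fixed. We may therefore represent the stochastic error, jointly in $t$, as

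$$\frac{\widehat\beta_l(t)-\bar\beta_l(t)}\sigma=Z(t)+\bar\varepsilon\sum_ia_i,\qquad Z(t)=\sum_jd_{\Pi(j)j},\qquad d_{ij}=(a_i-\bar a)(\varepsilon_j-\bar\varepsilon). \tag{23}$$

Given the original design and the errors, $Z(t)$ has mean zero and variance $\varsigma^2=(n-1)^{-1}\sum_{i,j}d_{ij}^2$. By the ergodic theorem, A.1 and (6), uniformly on $J$,

$$\varsigma^2\le(1+o_P(1))\frac\Lambda n,\qquad\bar\varepsilon\sum_ia_i=O_P\big(n^{-\alpha/2}\log(2+\Lambda)\big). \tag{24}$$

Least squares reproduces $wp$ for every $p\in V$. So, with $\boldsymbol\rho=\boldsymbol\beta-wp$,

$$\bar\beta_l(t)-\beta_l(t)=\sum_ia_i\mathbf x_i^T\boldsymbol\rho(t_i)-\rho_l(t). \tag{25}$$

**Proof of Theorem 2.** In (25), bound the terms with $t_i\in I$ by (6). Bound the others by (4) and the Cauchy–Schwarz inequality. This gives the first two terms of (7).

Bernstein's inequality for permutation sums (Bercu, Delyon and Rio (2015), Chapter 4) bounds the conditional probability of $\{|Z(t)|>x\}$ by

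$$C\exp\Big(-\frac{cx^2}{\varsigma^2+x\max_{i,j}|d_{ij}|}\Big),$$

with absolute constants. By (5), uniformly on $J$, we have $\varsigma^2=O_P(M/n)$ and $\max_i|a_i|\le Cn^{-a/2}\sqrt{M/n}$. The moment assumption gives $\max_j|\varepsilon_j|=O_P(n^{a/4})$.

The function $Z/w$ is a polynomial of degree less than $M$. By Markov's inequality for polynomials, its supremum norm on $J$ is at most twice its maximum modulus on a grid of $O(M^2)$ points. A union bound gives $\sup_J|Z|=O_P(\sqrt{M\log n/n})$, and (24) completes the proof. ∎

**Proof of Theorem 5.** Condition (9) implies $\Lambda\to\infty$ in probability. By (6), $n\bar a^2\le Cn^{-1}\log^2(2+\Lambda)=o_P(\Lambda/n)$. Hence $n\varsigma^2/\Lambda\to1$ in probability. By (5),

$$\zeta_n^2:=\max_i\frac{(a_i-\bar a)^2}{\varsigma^2}=O_P\Big(\frac Mn+\frac1\Lambda\Big)=o_P(1).$$

The permutation central limit theorem of Hájek (1961, Theorem 4.1) gives $Z/\varsigma\to\mathcal N(0,1)$ under two conditions. First, in each of the two centered arrays, the largest square must be negligible relative to the sum of squares. Second, for every $u>0$,

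$$\frac1{n\varsigma^2}\sum_{i,j}d_{ij}^2\,\mathbf 1\{|d_{ij}|>u\varsigma\}\to0.$$

The first condition holds because $\zeta_n\to0$ and $\max_j\varepsilon_j^2/n\to0$. The expression in the second is at most

$$(1+o_P(1))\,\frac1n\sum_j(\varepsilon_j-\bar\varepsilon)^2\,\mathbf 1\{|\varepsilon_j-\bar\varepsilon|>u/\zeta_n\},$$

which tends to zero in probability by the ergodic theorem.

Arguing along almost surely convergent subsequences, we conclude that the conditional distribution function of $Z/\varsigma$ converges uniformly to the normal one, in probability. By (9) and (24), the second term of (23) is $o_P(\varsigma)$. This proves (10).

For the last assertion we use Fejér's formula (Szegő (1975), Theorem 8.22.1). For fixed $t>0$,

$$e^{-t/2}L_k(t)=\pi^{-1/2}(kt)^{-1/4}\cos\big(2\sqrt{kt}-\pi/4\big)+O(k^{-3/4}).$$

Consequently,

$$|L_k(t)|\le C(k\vee1)^{-1/4},\qquad s_N:=\sum_{k<N}L_k^2(t)\sim\frac{e^t\sqrt N}{\pi\sqrt t}. \tag{26}$$

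In (22), take the vector $p$ whose only nonzero component is $p_l=\sum_{k<M_l}L_k(t)L_k$. Then $p_l(t)=s_{M_l}$, and A.4 gives $\mathbb E\langle p,p\rangle\le Cs_{M_l}$. Therefore

$$\sqrt{M_l}/\Lambda_l(t)=O_P(1). \tag{27}$$

Since $x/\log^2(2+x)$ is increasing, the stated condition on $M_l$ implies (9). ∎

### 8.6 Proof of Theorem 3

We estimate the supremum in (22) from both sides. Localizing such an extremal problem by a rapidly decreasing polynomial is a classical device; see Máté, Nevai and Totik (1991).

Fix a small $\zeta>0$. Below, $o_\zeta(1)$ denotes a quantity that tends to zero when first $n\to\infty$ and then $\zeta\to0$. All statements hold with probability tending to one. Put

$$U=[t-\zeta,t+\zeta],\qquad T^\pm=(1\pm\zeta)T_n,\qquad u(s)=\Big(1-\frac{(s-t)^2}{4T_n^2}\Big)^{\lfloor\zeta M\rfloor}.$$

Then $u(t)=1$ and $0\le u\le1$ on $[0,2T_n]$. On $[0,2T_n]\setminus U$ we have $u\le\exp(-n^c)$. By Lemma 1, $\nu$ is $(M,o(1))$-close to $D=w^2h\mathbf W$ on $I$.

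*A model problem.* Let $[s_0,T]$ be either $[\zeta,T^-]$ or $[0,T^+]$, and let $d\mu=ds/\sqrt{(s-s_0)(T-s)}$. The substitution $s=s_0+(T-s_0)(1-\cos\vartheta)/2$ turns $\mu$ into Lebesgue measure on $[0,\pi]$. Let $\vartheta_0$ correspond to $t$.

Consider polynomial vectors $q$ with $\deg q_j<M_j'$, where $|M_j'-M_j|\le4\zeta M$, and define $\mathbf W_k'$ from the $M_j'$. Expanding $q$ in the functions $\cos k\vartheta$ gives

$$\sup_q\frac{q_l^2(t)}{\int q^T\mathbf Wq\,d\mu}=\frac1\pi(\mathbf W^{-1})_{ll}+\frac2\pi\sum_{1\le k<M_l'}\cos^2(k\vartheta_0)\,\big((\mathbf W_k')^{-1}\big)_{ll}=\frac{\Omega_l}\pi(1+o_\zeta(1)).$$

For the last equality, note that $\mathbf W'_k$ changes at most $r$ times. The oscillating part of the sum is therefore $O(1/\sin\vartheta_0)=O(\sqrt{T_n})=o(M)$, while $\Omega_l\asymp M$.

*Upper bound.* We first prove the crude estimate

$$\sup_{[\zeta,T^-]}|p|^2\le\exp(\log^Cn)\,\langle p,p\rangle\qquad(p\in V).$$

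Let $h_*$ be the minimum of $h$ on $[\zeta/2,T^-+2]$. By A.5 and the definition of $T_n$, we have $nh_*\ge Mn^c$ for some $c=c(\zeta)>0$. Cover $[\zeta,T^-]$ by $O(T_n)$ consecutive unit intervals, starting at $\zeta$.

On the $\zeta/2$-neighborhood of each interval, apply Lemma 1 with $\xi_i=\mathbf x_i\mathbf x_i^T/h(t_i)$ and $B=C/h_*$. The resulting measure is $(M,o(1))$-close to the constant matrix $\mathbf W$ on all these neighborhoods. It is dominated there by $\nu/\inf(w^2h)$, and $\inf(w^2h)\ge\exp(-\log^Cn)$ by A.5. Lemma 2(b) now gives the crude estimate.

Let $p\in V$ with $\langle p,p\rangle=1$. Parts (a) and (b) of Lemma 2 give $\int_Up^TDp\le1+o(1)$. By the crude estimate, $q=up$ is smaller than any power of $1/n$ on $[\zeta,T^-]\setminus U$. Hence

$$\int q^T\mathbf Wq\,d\mu\le\frac{1+o_\zeta(1)}{w^2(t)h(t)\sqrt{tT_n}}.$$

Since $q_l(t)=p_l(t)$, the model problem on $[\zeta,T^-]$ and (22) give the upper bound in (8).

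*Lower bound.* By A.5, $nP(t_1>T^+)=o(M)$. So at most $\zeta M/2$ design points exceed $T^+$.

Let $q$ solve the model problem on $[0,T^+]$ with $M_j'=M_j-\lceil3\zeta M\rceil$, normalized by $\int q^T\mathbf Wq\,d\mu=1$. Its cosine expansion shows that $|q|^2\le CM$ on $[0,T^+]$. Put

$$p(s)=q(s)\,u(s)\prod_{i:\,t_i>T^+}\Big(1-\frac{(s-t)^2}{(t_i-t)^2}\Big).$$

Then $p\in V$, $p(t)=q(t)$, and $p$ vanishes at all design points beyond $T^+$. On $[0,T^+]$ the product lies in $[0,1]$. By Lemma 2(a),

$$\langle p,p\rangle\le\int_Uq^Td\nu\,q+o(1)\le(1+o_\zeta(1))\,w^2(t)h(t)\sqrt{tT_n}.$$

Inserting $p$ into (22) gives the lower bound in (8). ∎

### 8.7 Proofs of Theorems 4 and 6

For $\beta=\sum_k\theta_kwL_k\in\mathbf B^\gamma(A)$, write $\beta^{>N}=\sum_{k\ge N}\theta_kwL_k$ and $A_N=\sum_{k\ge N}k^{2\gamma}\theta_k^2$. For $\gamma>1/4$, the Cauchy–Schwarz inequality with (26) gives the first bound below, and A.4 gives the second:

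$$|\beta^{>N}(t)|\le C\sqrt{A_N}\,N^{1/4-\gamma},\qquad\mathbb E\sum_{i=1}^n\beta^{>N}(t_i)^2\le CnA_NN^{-2\gamma}. \tag{28}$$

Also, by (25),

$$|\bar\beta_l(t)-\beta_l(t)|\le|\rho_l(t)|+C\sqrt{\Lambda_l(t)/n}\,\Big(\sum_i|\boldsymbol\rho(t_i)|^2\Big)^{1/2}. \tag{29}$$

**Proof of Theorem 4.** (i) Theorem 3 applies with $\kappa=1/(4\gamma)$. It gives $\sqrt{\Lambda_l(t)/n}\asymp\varrho_n$ with probability tending to one. By (23), (24) and the condition on $\alpha$, the stochastic error is $O_P(\varrho_n)$.

For the bias, put $T^*=(2\log n/\lambda)^{1/b}$, so that $P(\max_it_i>T^*)\to0$. Let

$$N=\lfloor M^2/(2e^2T^*)\rfloor\asymp n^{1/(2\gamma)}.$$

Recall that $L_k(s)=\sum_i\binom ki(-s)^i/i!$. For $k<N$, $0\le s\le T^*$ and $i\ge M$, the $i$-th term is at most $(e^2NT^*/i^2)^i\le2^{-i}$ in absolute value.

Let $\theta_{jk}$ be the coefficients of $\beta_j$, and let $p_j$ be the Taylor polynomial of degree $M-1$ at zero of $\sum_{k<N}\theta_{jk}L_k$. Since $\sum_{k<N}|\theta_{jk}|\le\sqrt{AN}$,

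$$|\beta_j-wp_j-\beta_j^{>N}|\le2^{1-M}\sqrt{AN}\,w\qquad\text{on }(0,T^*].$$

Now use (28), (29) and $\sum_iw^2(t_i)=O_P(n)$. Let $A_N$ denote the largest of the $r$ tail sums. Then, uniformly over the ball,

$$\bar\beta_l(t)-\beta_l(t)=O_P\big(\sqrt{A_N}\,\varrho_n\big)+o_P(\varrho_n). \tag{30}$$

Since $A_N\le A$, part (i) follows.

(ii) Let $N=\lceil n^{1/(2\gamma)}\rceil$. Compare $\boldsymbol\beta=0$ with the vector whose only nonzero component is

$$\beta_l=\frac c{\sqrt{ns_N}}\,w\sum_{k<N}L_k(t)L_k.$$

For small $c$, this function lies in $\mathbf B^\gamma(A)$. Its value at $t$ is $cw(t)\sqrt{s_N/n}\asymp\varrho_n$.

The eigenvalues of the error covariance matrix are bounded away from zero. By A.4, the Kullback divergence between the two laws is therefore at most $Cn\,\mathbb E\beta_l^2(t_1)\le Cc^2$. The two-point bound (Tsybakov (2009), Theorem 2.2) completes the proof. ∎

**Proof of Theorem 6.** (i) Take $\rho_j=\beta_j^{>M_j}$ in (29). By (27) and (28), the bias divided by $\sqrt{\Lambda_l(t)/n}$ is $O_P(\sqrt n\max_jM_j^{-\gamma_j})=o_P(1)$, uniformly over the balls. The law of the statistic in (10) does not depend on $\boldsymbol\beta$, so Theorem 5 gives the claim.

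(ii) Here $\Lambda_l(t)\asymp n^{1/(4\gamma)}$ with probability tending to one. So (9) holds, and the length is of order $\varrho_n$. For fixed $\boldsymbol\beta$ we have $A_N\to0$, so the bias is negligible by (30). Now apply Theorem 5.

(iii) Here $\mathbb E[\Phi^T\Phi]=n\,\mathbf W\otimes\mathbf I_M$. By (26), the replacement for $\Lambda_l(t)$ is

$$\Lambda_l^0(t)=(\mathbf W^{-1})_{ll}\,w^2(t)\,s_M\sim\frac{(\mathbf W^{-1})_{ll}\sqrt M}{\pi h(t)\sqrt t}.$$

By Theorem 3, condition (9) holds and $\Lambda_l(t)/\Lambda_l^0(t)=(1+o_P(1))\sqrt{M/T_n}\to\infty$.

In (23), condition on the original design and the errors. Coverage then requires $Z/\varsigma$ to fall in a given interval whose length is $o_P(1)$. The conditional normal limit in the proof of Theorem 5 shows that this probability tends to zero. ∎

## References

Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015), 'Some new asymptotic theory for least squares series: pointwise and uniform results', *Journal of Econometrics*, **186**, 345–366.

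Benhaddou, R., Chokri, K., and Pinschenat, J. (2026), 'Minimax estimation for varying coefficient model via Laguerre series', arXiv:2603.08538.

Bercu, B., Delyon, B., and Rio, E. (2015), *Concentration Inequalities for Sums and Martingales*, Springer.

Bessonov, R., and Nicolau, A. (2026), 'From local to global asymptotic behaviour of orthogonal polynomials', arXiv:2606.04640.

Breuer, J., Last, Y., and Simon, B. (2010), 'The Nevai condition', *Constructive Approximation*, **32**, 221–254.

Chen, X., and Christensen, T. M. (2015), 'Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions', *Journal of Econometrics*, **188**, 447–465.

Cohen, A., Davenport, M. A., and Leviatan, D. (2013), 'On the stability and accuracy of least squares approximations', *Foundations of Computational Mathematics*, **13**, 819–834.

Comte, F., and Genon-Catalot, V. (2020), 'Regression function estimation as a partly inverse problem', *Annals of the Institute of Statistical Mathematics*, **72**, 1023–1054.

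Csörgő, S., and Mielniczuk, J. (1999), 'Random-design regression under long-range dependent errors', *Bernoulli*, **5**, 209–224.

Ditzian, Z., and Totik, V. (1987), *Moduli of Smoothness*, Springer.

Eichinger, B., Lukić, M., and Simanek, B. (2021), 'An approach to universality using Weyl m-functions', arXiv:2108.01629.

Hájek, J. (1961), 'Some extensions of the Wald–Wolfowitz–Noether theorem', *Annals of Mathematical Statistics*, **32**, 506–523.

Hastie, T., and Tibshirani, R. (1993), 'Varying-coefficient models', *Journal of the Royal Statistical Society B*, **55**, 757–796.

Huang, J. Z. (2003), 'Local asymptotics for polynomial spline regression', *Annals of Statistics*, **31**, 1600–1635.

Kuijlaars, A. B. J., and Van Assche, W. (1999), 'Extremal polynomials on discrete sets', *Proceedings of the London Mathematical Society*, **79**, 191–221.

Máté, A., Nevai, P., and Totik, V. (1991), 'Szegő's extremum problem on the unit circle', *Annals of Mathematics*, **134**, 433–453.

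Newey, W. K. (1997), 'Convergence rates and asymptotic normality for series estimators', *Journal of Econometrics*, **79**, 147–168.

Rakhmanov, E. A. (1996), 'Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable', *Sbornik: Mathematics*, **187**, 1213–1228.

Rakhmanov, E. A. (2007), 'Bounds for polynomials with a unit discrete norm', *Annals of Mathematics*, **165**, 55–88.

Stone, C. J. (1982), 'Optimal global rates of convergence for nonparametric regression', *Annals of Statistics*, **10**, 1040–1053.

Szegő, G. (1975), *Orthogonal Polynomials*, 4th ed., American Mathematical Society.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.
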